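# ASYMPTOTIC NORMALITY OF WAVELET REGRESSION ESTIMATORS UNDER $\tilde\alpha$-DEPENDENCE: CRITICAL DECAY RATES AND THE ROLE OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear wavelet estimator of $\mathbb E(\varphi(Y)\mid X=x)$, $x\in\mathbb R^d$, for a scaling function of bounded variation and a stationary sample with bounded design density and no ties. Dependence is measured by the one-point orthant coefficient $\alpha(r)$ of $(X_i,\varphi(Y_i))$. For bounded responses, $\sum_r\sqrt{\alpha(r)/r}<\infty$ makes the suitably centred estimator asymptotically normal at almost every point of positive variance. For $d=1$ no weaker decay condition does. For $d\ge3$, the exact decay condition for asymptotic normality in measure with respect to $x$ is $\sum_r\alpha(r)<\infty$. For $d=2$, the condition $\sum_r\alpha(r)(\log\log r)^b<\infty$ is sufficient in that sense if $b>1$ and insufficient if $b<1$. A quantile version of the first condition covers unbounded responses.

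*Mathematics subject classification* (2020): 62G08, 62G20, 60F05, 60G10.

*Keywords and phrases:* wavelet regression, weak dependence, central limit theorem, discrepancy, confidence intervals.

## 1. Introduction

Nonparametric regression is often applied to time series, and confidence statements then rest on a central limit theorem for dependent data. Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary with values in $\mathbb R^d\times\mathbb R$. For a measurable function $\varphi$, we consider the linear wavelet estimator of
$$m(x)=\mathbb E(\varphi(Y_0)\mid X_0=x),$$
and ask how slowly the dependence may decay before the limit law of the independent case is lost.

For strongly mixing sequences, kernel density estimators are asymptotically normal at a given point when $\sum_r r\alpha_{\rm mix}(r)<\infty$, under conditions on the joint densities; see Bosq, Merlevède and Peligrad [4] and El Machkouri [11]. Related results are in [6, 14] and, for regression, in [15]. Non-mixing sequences are treated in [3, 10] under faster polynomial rates. Integrated variances are known to be of the usual order as soon as the strong mixing coefficients [18], the $\beta$-mixing coefficients [20] or the $\tilde\beta$ coefficients [7, 8] are summable.

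The coefficient $\tilde\alpha$ of [5, 18] is weaker than these three. Allaoui, Bouzebda and Liu [1, Theorem 4.1] state the asymptotic normality of the wavelet regression estimator under
$$\sum_r r^{1+1/d}\,\tilde\alpha(r)^{1/2}<\infty ,\tag{1.1}$$
together with a third moment, continuity and blocking assumptions, and bounded joint densities of $(X_0,X_r)$. For $\tilde\alpha(r)\asymp r^{-a}$, condition (1.1) means $a>4+2/d$.

We use only the one-point coefficient $\alpha\le\tilde\alpha$ of $(X_i,\varphi(Y_i))$. We keep the bounded design density, assume that the scaling function has bounded variation, and replace the joint densities by the absence of ties. Theorem 4.1 then gives asymptotic normality at almost every point for $a>p/(p-2)$ when $\varphi(Y_0)\in L^p$. This means $a>3$ under a third moment and $a>1$ for bounded responses.

For bounded responses we locate the boundary, which depends on the dimension.

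| $d$ | Sufficient condition | Mode in $x$ | Optimality |
|---|---|---|---|
| $1$ | $\sum\sqrt{\alpha(r)/r}<\infty$ | almost everywhere | exact |
| $2$ | $\sum\alpha(r)(\log\log r)^b<\infty$, $b>1$ | in measure | false for $b<1$ |
| $\ge3$ | $\sum\alpha(r)<\infty$ | in measure | exact |

Thus summable coefficients guarantee asymptotic normality in measure if and only if $d\ge3$. We know of no earlier result showing this effect. Its proof uses Roth's idea [19] of averaging over dyadic boxes of a fixed volume.

Section 2 recalls what is needed about wavelets. Section 3 introduces the coefficients and the estimator. Section 4 contains the results and an application to confidence intervals, and Section 5 lists open points. The proofs are in Section 6, with three auxiliary lemmas in Section 7.

## 2. Wavelets and Besov spaces

Inequalities between vectors are coordinatewise, a *box* is a product of intervals, and $|R|$ is the volume of $R$. Throughout, the scaling function satisfies the following condition.

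**(W)** $\phi$ is supported in $[-L,L]^d$, its integer translates are orthonormal, $\int\phi=1$ and $\sum_{k\in\mathbb Z^d}\phi(\cdot-k)\equiv1$. Moreover $\phi(x)=\varsigma((-\infty,x])$ for a finite signed measure $\varsigma$.

The last requirement is bounded variation in the Hardy–Krause sense. It holds for tensor products of Haar or $C^1$ Daubechies scaling functions, and for every compactly supported $C^d$ function. Put
$$K_j(x,y)=\sum_k\phi(2^jx-k)\phi(2^jy-k),\qquad \Theta(x)=\sum_k\phi(x-k)^2 .$$
The kernels $K_j$ are uniformly bounded and vanish for $\|x-y\|_\infty>2L2^{-j}$. By (W) and the Cauchy–Schwarz inequality,
$$\int K_j(x,y)\,dy=2^{-jd},\qquad \int K_j(x,y)^2dy=2^{-jd}\Theta(2^jx),\qquad 0<c\le\Theta\le C.\tag{2.1}$$
Hence the projection $P_jh(x)=2^{jd}\int K_j(x,y)h(y)\,dy$ tends to $h(x)$ at every Lebesgue point of $h$.

Besov spaces enter only through the bound
$$\|P_{j+1}h-P_jh\|_{L^p}=O(2^{-js}).\tag{2.2}$$
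It holds for $h\in\mathbf B_{s,p,q}$, $1\le p,q\le\infty$, when $s>0$ is less than the regularity of the multiresolution analysis [17].

## 3. Statistical framework

### 3.1. Weak dependence notion

Let $V_i=\varphi(Y_i)$, $W_i=(X_i,V_i)$ and $\mathcal F_i=\sigma(W_l,\,l\le i)$. Write
$$\mathcal E_rh=\mathbb E(h(W_r)\mid\mathcal F_0)-\mathbb Eh(W_0),\qquad \alpha(r)=\sup_{t\in\mathbb R^{d+1}}\|\mathcal E_r\mathbb 1_{(-\infty,t]}\|_1 .$$
The sequence $\alpha$ is nonincreasing. By inclusion–exclusion and passage to the limit,
$$\|\mathcal E_r\mathbb 1_A\|_1\le2^{d+1}\alpha(r)\quad\text{for every box }A\subset\mathbb R^{d+1}.\tag{3.1}$$
The multi-point coefficient $\tilde\alpha(r)\ge\alpha(r)$ of [5], taken over distinct times, is the supremum of $\|\mathbb E(G\mid\mathcal F_0)-\mathbb EG\|_1$ over all
$$G=\prod_{k=1}^N\big(\mathbb 1\{W_{i_k}\le t_k\}-\mathbb P(W_0\le t_k)\big),\qquad N\ge1,\quad r\le i_1<\dots<i_N.\tag{3.2}$$
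Our limit theorems need only $\alpha$, while our counterexamples control $\tilde\alpha$.

### 3.2. Linear wavelet regression estimators

Let $f$ be the density of $X_0$, $g=mf$ and $\sigma^2(x)=\operatorname{Var}(V_0\mid X_0=x)$. For a resolution level $\tau=\tau_n$ put $\epsilon=2^{-d\tau}$ and
$$\hat f_n(x)=\frac1{n\epsilon}\sum_{i=1}^nK_\tau(x,X_i),\qquad \hat m_n(x)=\frac{\sum_{i=1}^nV_iK_\tau(x,X_i)}{\sum_{i=1}^nK_\tau(x,X_i)},\qquad m_\tau(x)=\frac{P_\tau g(x)}{P_\tau f(x)}.$$
Ratios with zero denominator are set to zero. On $D=\{f\sigma^2>0\}$ define
$$s_n^2(x)=\frac{\sigma^2(x)\,\Theta(2^\tau x)}{n\epsilon f(x)},\qquad Z_n(x)=\frac{\hat m_n(x)-m_\tau(x)}{s_n(x)},\qquad \delta_n(x)=\sup_z|\mathbb P(Z_n(x)\le z)-\Phi(z)|,$$
where $\Phi$ is the standard normal distribution function.

The estimator is *asymptotically normal in measure* if $\int_D\delta_nf\to0$. This follows whenever $\delta_n\to0$ almost everywhere on $D$.

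## 4. Assumptions and main results

**(A.1)** The process is strictly stationary, $f\le M$ for some $M\ge1$, and $\mathbb EV_0^2<\infty$.

**(A.2)** $\mathbb P(X_0=X_r)=0$ for every $r\ge1$.

**(A.3)** $\tau_n\to\infty$ and $n2^{-d\tau_n}\to\infty$.

**Comments on the assumptions.** Condition (A.3) is the usual one for independent data. Condition (A.2) is much weaker than the existence of joint densities. For example, the chain $X_i=(X_{i-1}+\xi_i)/2$ with fair Bernoulli innovations, which motivates [1], satisfies (A.2). It fails the joint density assumption of [1], because $(X_0,X_1)$ lies on two segments.

Let $Q(u)=\inf\{t:\mathbb P(1+|V_0|>t)\le u\}$ and $\alpha_Q(r)=\int_0^{\alpha(r)}Q^2(u)\,du$.

**THEOREM 4.1.** *Let $d\ge1$. Assume (A.1), (A.2) and*
$$\sum_{r\ge1}\sqrt{\alpha_Q(r)/r}<\infty.\tag{4.1}$$
*There is a Lebesgue null set $N$ such that $Z_n(x)\xrightarrow{\mathscr D}\mathscr N(0,1)$ for every $x\in D\setminus N$ and every sequence $(\tau_n)$ satisfying (A.3).*

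For bounded $V_0$, condition (4.1) is $\sum\sqrt{\alpha(r)/r}<\infty$. If $V_0\in L^p$ with $p>2$, Hölder's inequality gives $\alpha_Q\le C\alpha^{1-2/p}$. So $\alpha(r)=O(r^{-a})$ with $a>p/(p-2)$ suffices.

**THEOREM 4.2.** *Assume (A.1)–(A.3) and let $V_0$ be bounded. The estimator is asymptotically normal in measure in each of the following cases:*

1. *$d\ge3$ and $\sum_r\alpha(r)<\infty$;*
2. *$d=2$ and $\sum_{r\ge3}\alpha(r)(\log\log r)^b<\infty$ for some $b>1$.*

In the next two statements $a(\cdot)$ is any nonnegative nonincreasing sequence.

**THEOREM 4.3.** *Let $\varphi(y)=y$ and fix $(\tau_n)$ satisfying (A.3). In each case below there is a process satisfying (A.1) and (A.2), with $X_0$ uniform on $[0,1]^d$ and $Y_0$ a symmetric sign independent of $X_0$, and there is a sequence $n_k\to\infty$, such that*
$$\liminf_k\mathbb P(|Z_{n_k}(x)|>z)\ge3/32\quad\text{for all }x\in(0,1)^d\text{ and }z>0.\tag{4.2}$$

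1. *If $d=1$ and $\sum\sqrt{a(r)/r}=\infty$, the process has $\tilde\alpha\le a$.*
2. *If $d\ge1$ and $\sum a(r)=\infty$, the process has $\tilde\alpha\le a$.*
3. *If $d=2$, the process has $\sum_{r\ge3}\tilde\alpha(r)(\log\log r)^b<\infty$ for every $b<1$.*

By Fatou's lemma, (4.2) excludes asymptotic normality in measure. The three theorems therefore give the following criterion.

**COROLLARY 4.1.** *Fix $(\tau_n)$ satisfying (A.3). Consider the assertion that the estimator is asymptotically normal in measure for every process with bounded $V_0$ that satisfies (A.1), (A.2) and $\alpha\le a$. For $d=1$ it holds if and only if $\sum\sqrt{a(r)/r}<\infty$. For $d\ge3$ it holds if and only if $\sum a(r)<\infty$. The same is true with $\tilde\alpha$ in place of $\alpha$.*

At a prescribed point we have the following counterpart of the classical mixing results.

**PROPOSITION 4.1.** *Assume (A.1) and (A.3), and that the densities of $(X_0,X_r)$, $r\ge1$, are uniformly bounded. Suppose $\mathbb E(|V_0|^p\mid X_0)\le C$ for some $p>2$, and $\alpha(r)=O(r^{-a})$ with $a>2p/(p-2)$. Then $Z_n(x)\xrightarrow{\mathscr D}\mathscr N(0,1)$ at every $x\in D$ where $f$, $m$ and $\sigma^2$ are continuous.*

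**REMARK 4.1.** The variance in [1, Theorem 4.1] has $\Theta(0)$ in place of $\Theta(2^\tau x)$. The two agree for the Haar basis, and eventually at dyadic points. In general the oscillating factor must be kept, as was observed for fixed designs in [2].

**REMARK 4.2.** In [1] dependence is measured on $(X_i,Y_i)$. If $\varphi$ has $k$ monotone pieces, our $\alpha$ is at most $2k$ times that coefficient. In that case (1.1) and a third moment imply (4.1).

Arbitrary measurable $\varphi$ cannot be handled through $(X_i,Y_i)$. Let $Y_i$ be the Bernoulli chain above, and let the $X_i$ be i.i.d. uniform and independent of it. Take $\varphi(y)=\sum_kk^{-2/3}(2y_k-1)$, where $y_k$ are the binary digits of $y$. The Haar estimator differs from $n^{-1}\sum V_i$ by $O_{\mathbb P}((n\epsilon)^{-1/2})$. This mean is a Rademacher series with standard deviation of order $n^{-1/6}$. So $Z_n(x)$ is not tight when $n^{2/3}\epsilon\to\infty$.

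### 4.1. Confidence interval

Put
$$\hat s_n^2(x)=\frac{\sum_iK_\tau(x,X_i)^2\,(V_i-\hat m_n(x))^2}{\big(\sum_iK_\tau(x,X_i)\big)^2}.$$

**COROLLARY 4.2.** *Assume (A.3). Let $f$ and $g$ satisfy (2.2), and let $n2^{-(d+2s')\tau}$ be bounded for some $s'\in(0,s)$. Then, for $z>0$,*
$$\mathbb P\big(|\hat m_n(x)-m(x)|\le z\,\hat s_n(x)\big)\to2\Phi(z)-1 .$$
*The convergence holds almost everywhere on $D$ under the assumptions of Theorem 4.1, and in $L^1(D,f\,dx)$ under those of Theorem 4.2.*

No condition $s>d/p$ is needed.

## 5. Concluding remarks

For bounded responses, the critical decay of $\tilde\alpha$ is determined exactly for $d=1$ and $d\ge3$, and up to the endpoint of the iterated logarithmic scale for $d=2$. We do not know whether Theorem 4.2 holds almost everywhere, or what happens for $d=2$ and $b=1$. We make no claim that (4.1) is optimal for unbounded responses. Scaling functions that fail (W) are not covered.

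## 6. Mathematical development

Let $\mu$ be the law of $X_0$, let $\nu_r$ be the conditional law of $X_r$ given $\mathcal F_0$, and let $\hat\mu_k$ be the empirical distribution of the $X_i$ with $-2^k<i\le0$. For boxes $R\subset\mathbb R^d$, $A\subset\mathbb R^{d+1}$ and convex $\Psi$,
$$\sum_{2^k\le r<2^{k+1}}\mathbb E\big[\mathbb 1_R(X_0)\Psi(\mathbb P(W_r\in A\mid\mathcal F_0))\big]\le2^k\,\mathbb E\big[\hat\mu_k(R)\Psi(\mathbb P(W_{2^k}\in A\mid\mathcal F_0))\big].\tag{6.1}$$
To see this, shift time by $2^k-r$ and apply the conditional Jensen inequality.

Write $\bar h=h-\mathbb Eh(W_0)$ and $\|h\|_*=\sup_nn^{-1/2}\|\sum_{i=1}^n\bar h(W_i)\|_2$. Let
$$\chi_t(v)=\mathbb 1\{v>t\}-\mathbb 1\{v<-t\},\qquad \psi_T(v)=\int_T^\infty\chi_t(v)\,dt=\operatorname{sign}(v)(|v|-T)_+ .$$
For a cube $B$ define
$$\Gamma(B)=\frac1{|B|}\sup_A\sum_{r\ge1}\mathbb E\big[\mathbb 1_B(X_0)|\mathcal E_r\mathbb 1_A|\big],\qquad \Xi_T(B)=\frac{\|\mathbb 1_B(X_0)\psi_T(V_0)\|_2+\sup_R\|\mathbb 1_R\otimes\psi_T\|_*}{|B|^{1/2}}.$$
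In these suprema and similar ones below, $A\subset B\times\mathbb R$ and $R\subset B$ are boxes.

We use the standard one-third trick. Fix an integer $c_0$ with $2^{c_0}>12L$. For $j\ge0$, the sets $2^{-j}\mathbb Z$ and $\frac13+2^{-j}\mathbb Z$ are at distance $2^{-j}/3$. So, for large $n$, the point $x$ and the support of $K_\tau(x,\cdot)$ lie in a cube $B_n(x)$ of side $2^{c_0-\tau}$ from one of the $2^d$ dyadic systems translated by a vector of $\{0,\frac13\}^d$.

**LEMMA 6.1.** *Assume (A.1), (A.3) and $\sum\alpha(r)<\infty$. Let $x\in D$ be a Lebesgue point of $f$, $g$ and $(\sigma^2+m^2)f$. Suppose that, along a sequence of sample sizes,*
$$\Gamma(B_n(x))\to0,\qquad\liminf_{T\to\infty}\limsup_n\Xi_T(B_n(x))=0.\tag{6.2}$$
*Then, along that sequence, $Z_n(x)\xrightarrow{\mathscr D}\mathscr N(0,1)$ and $\hat s_n(x)/s_n(x)\to1$ in probability.*

*Proof.* Call a sequence of functions $h=h_n$ *tame* if $h_n$ is an integral of indicators of boxes in $B_n(x)\times\mathbb R$ against a signed measure of total variation $O(1)$. Sums and products of tame sequences are tame. By (W), $K=K_\tau(x,\cdot)$ is tame.

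For tame $h,h'$ we have $|\bar h(W_0)|\le C(\mathbb 1_{B_n(x)}(X_0)+\epsilon)$ and $\|\mathcal E_rh'\|_1\le C\min(\epsilon,\alpha(r))$. Therefore
$$\sum_{r\ge1}\mathbb E|\bar h(W_0)\,\mathcal E_rh'|\le C\epsilon\Big(\Gamma(B_n(x))+\sum_r\min(\epsilon,\alpha(r))\Big)=o(\epsilon).\tag{6.3}$$
In particular $\|h\|_*^2=O(\epsilon)$, so
$$(n\epsilon)^{-1}\sum_{i=1}^n\bar h(W_i)\to0\quad\text{in }L^2.\tag{6.4}$$

Let $z_i=\bar h(W_i)/\sqrt{n\epsilon}$ and $S_i=z_1+\dots+z_i$, and fix $t\in\mathbb R$. As in Dedecker and Rio [9], write $e^{\mathrm itS_{i-1}}-1$ as the sum of the $\mathcal F_l$-measurable increments $e^{\mathrm itS_l}-e^{\mathrm itS_{l-1}}$, $l<i$. Each has modulus at most $|tz_l|$. By (6.3),
$$\operatorname{Cov}\big(e^{\mathrm itS_{i-1}},h'(W_i)\big)=o\big(\sqrt{\epsilon/n}\big)\quad\text{uniformly in }i.$$
Apply this to $h'=h$ and to $h'=h^2-2h\,\mathbb Eh(W_0)$. Since $\mathbb E|z_i|^3=o(1/n)$, Taylor's formula gives
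$$\mathbb Ee^{\mathrm itS_i}=\big(1-\tfrac12t^2\mathbb Ez_0^2\big)\mathbb Ee^{\mathrm itS_{i-1}}+o(1/n)$$
uniformly in $i$. As $\mathbb Ez_0^2=O(1/n)$, iteration yields
$$\mathbb E\exp\Big(\frac{\mathrm it}{\sqrt{n\epsilon}}\sum_{i=1}^n\bar h(W_i)\Big)-\exp\Big(-\frac{t^2\operatorname{Var}h(W_0)}{2\epsilon}\Big)\to0.\tag{6.5}$$

The function $H(y,v)=K(y)(v-m_\tau(x))$ is centred for large $n$, and $h_T=H-K\otimes\psi_T$ is tame for fixed $T$. Replacing $h_T$ by $H$ changes the left side of (6.5) by at most
$$2|t|\epsilon^{-1/2}\|K\otimes\psi_T\|_*\le C|t|\,\Xi_T(B_n(x)),$$
with $C$ independent of $T$. So (6.5) holds for $H$. By (2.1) and the Lebesgue point property,
$$\epsilon^{-1}\mathbb EH(W_0)^2=f(x)\sigma^2(x)\Theta(2^\tau x)+o(1),$$
and the main term stays between two positive constants. By (6.4), $\hat f_n(x)\to f(x)$ in probability. The first claim follows, because $\hat m_n-m_\tau=\sum_iH(W_i)/(n\epsilon\hat f_n)$ when $\hat f_n\ne0$.

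For the second claim, apply (6.4) to $h_T^2$ and use $\mathbb E(H-h_T)^2(W_0)\le C\epsilon\,\Xi_T(B_n(x))^2$. This gives $(n\epsilon)^{-1}\sum_iH(W_i)^2-\epsilon^{-1}\mathbb EH(W_0)^2\to0$ in $L^1$. Replacing $m_\tau$ by $\hat m_n$ changes the square root of the empirical term by at most
$$|\hat m_n-m_\tau|\Big((n\epsilon)^{-1}\sum_iK(X_i)^2\Big)^{1/2}=o_{\mathbb P}(1).\qquad\square$$

The assumptions are translation invariant. So it suffices to study $\Gamma$ and $\Xi_T$ on the dyadic subcubes of $J=[0,1)^d$.

Put $\Lambda=2^{d+1}M$. A box $R\subset J$ is *$r$-heavy* if it is a product of dyadic intervals and $\nu_r(R)\ge\Lambda|R|$. Let $\Omega_{r,l}$ be the union of the $r$-heavy boxes of volume $2^{-l}$.

**LEMMA 6.2.** $\mathbb E\sum_{l\ge0}2^{-l}|\Omega_{r,l}|\le C\alpha(r)$.

*Proof.* Let $\Delta(t)=(\nu_r-\mu)((-\infty,t])$ and $G_l=\{t\in3J:|\Delta(t)|\ge M2^{-l}\}$, where $3J$ is the concentric dilate of $J$.

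Let $R=\prod_i[c_i,c_i+\ell_i)$ be $r$-heavy with volume $2^{-l}$. For $t\in\prod_i(c_i-\ell_i,c_i)$, the box $\prod_i(t_i,t_i+2\ell_i]$ contains $R$. Its $(\nu_r-\mu)$-measure is thus at least $2^dM|R|$, so one of its $2^d$ vertices lies in $G_l$. As $t$ varies, these vertices sweep disjoint parts of $3R$. Hence $|G_l\cap3R|\ge|R|$.

It follows that the strong maximal function of $\mathbb 1_{G_l}$, that is, the supremum of its averages over boxes containing the point, is at least $3^{-d}$ on $\Omega_{r,l}$. This maximal operator is bounded on $L^2$ [12], so $|\Omega_{r,l}|\le C|G_l|$. Finally $\sum_l2^{-l}|G_l|\le2\int_{3J}|\Delta|$, and $\mathbb E|\Delta(t)|\le\alpha(r)$. $\square$

For a dyadic cube $B\subset J$ and a box $A\subset B\times\mathbb R$, we have $|\mathcal E_r\mathbb 1_A|\le\max(\nu_r(B),\mu(B))$. Thus
$$|\mathcal E_r\mathbb 1_A|\le\nu_r(B)\ \text{ if $B$ is $r$-heavy},\qquad|\mathcal E_r\mathbb 1_A|\le\Lambda|B|\ \text{ otherwise}.\tag{6.6}$$

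### Proof of Theorem 4.1

By monotonicity, (4.1) is equivalent to $\sum_k(2^k\alpha_Q(2^k))^{1/2}<\infty$. Since $\alpha\le\alpha_Q$, it implies $\sum\alpha(r)<\infty$. Put
$$e_r(B)=\sup_A\|\mathcal E_r\mathbb 1_A\|_2,\qquad e_{r,T}(B)=\sup_R\|\mathcal E_r(\mathbb 1_R\otimes\psi_T)\|_2 .$$

*Step 1: packing.* Let $B_i\subset J$ be disjoint dyadic cubes. Each $r$-heavy $B_i$ lies in a maximal $r$-heavy dyadic cube $P$. The cube $J$ is not heavy, so $P$ has a parent that is not heavy, and $\nu_r(P)\le2^d\Lambda|P|$. Therefore
$$\sum_{B_i\text{ heavy}}\nu_r(B_i)^2\le\sum_P\nu_r(P)^2\le C\sum_l2^{-l}|\Omega_{r,l}|.$$
On the other cubes, (6.6) gives $|\mathcal E_r\mathbb 1_A|^2\le\Lambda|B_i||\mathcal E_r\mathbb 1_A|$. By (3.1) and Lemma 6.2,
$$\sum_ie_r(B_i)^2\le C\alpha(r).\tag{6.7}$$
For $T'\ge T$ we have $\psi_T=\int_T^{T'}\chi_t\,dt+\psi_{T'}$. Minkowski's inequality gives
$$\Big(\sum_ie_{r,T}(B_i)^2\Big)^{1/2}\le C(T'-T)\alpha(r)^{1/2}+\|\psi_{T'}(V_0)\|_2 .$$
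Take first $T'=T$ and then $T'=\max(T,Q(\alpha(r)))$, letting $T'\to\infty$ if $\alpha(r)=0$. We obtain
$$\sum_ie_{r,T}(B_i)^2\le C\min\big(\|\psi_T(V_0)\|_2^2,\ \alpha_Q(r)\big).\tag{6.8}$$

*Step 2: maximal functions.* Suppose that $\sum_ie(B_i)^2\le E^2$ for all disjoint dyadic families, and let $e^*(x)=\sup_{B\ni x}|B|^{-1/2}e(B)$. Selecting maximal cubes gives $|\{e^*>\lambda\}|\le E^2/\lambda^2$, and so $\int_Je^*\le2E$. Apply this to (6.7) and (6.8). By dominated convergence and Fatou's lemma, for almost every $x\in J$,
$$\sum_k2^{k/2}e^*_{2^k}(x)<\infty,\qquad\liminf_{T\to\infty,\ T\in\mathbb N}\ \sum_k2^{k/2}e^*_{2^k,T}(x)=0.\tag{6.9}$$

*Step 3: verification of (6.2).* Let the dyadic cube $B$ shrink to $x$. For almost every $x$ and every integer $T$,
$$|B|^{-1}\|\mathbb 1_B(X_0)\psi_T(V_0)\|_2^2\to f(x)\,\mathbb E(\psi_T(V_0)^2\mid X_0=x),$$
and the limit decreases to $0$ as $T\to\infty$. With Lemma 7.1 and (6.9), this proves the condition on $\Xi_T$.

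Lemma 7.1 and (6.9) also give $\|\mathbb 1_{B\times\mathbb R}\|_*\le C_x|B|^{1/2}$. Use (6.1), and split $\hat\mu_k(B)$ into its mean and its centred part. The Cauchy–Schwarz inequality then gives
$$\frac1{|B|}\sum_{r\ge2^q}\mathbb E\big[\mathbb 1_B(X_0)|\mathcal E_r\mathbb 1_A|\big]\le\sum_{k\ge q}\Big(C2^k\alpha(2^k)+C_x2^{k/2}e^*_{2^k}(x)\Big).$$
The right side tends to $0$ as $q\to\infty$, and does not depend on $B$ or $A$.

For a fixed lag $r$,
$$\mathbb E\big[\mathbb 1_B(X_0)|\mathcal E_r\mathbb 1_A|\big]\le\mathbb P(X_0\in B,X_r\in B)+M^2|B|^2.\tag{6.10}$$
Let $f_{r,k}$ be the density of the measure $\mathbb P(X_0\in\cdot\,,\ \|X_r-X_0\|_\infty\le1/k)$. By (A.2), $f_{r,k}\downarrow0$ almost everywhere as $k\to\infty$. Lebesgue differentiation gives $\limsup|B|^{-1}\mathbb P(X_0\in B,X_r\in B)\le f_{r,k}(x)$ for all $k$, almost everywhere. Hence $\Gamma(B)\to0$.

None of the null sets depends on $(\tau_n)$. Lemma 6.1 completes the proof. $\square$

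### Proof of Theorem 4.2

A *shape* is a vector $\mathbf u$ of $d$ nonnegative integers, and $|\mathbf u|=\sum_iu_i$. Let $\mathcal D_{\mathbf u}$ be the partition of $J$ into dyadic boxes with sides $2^{-u_i}$, and let $R_{\mathbf u}(x)$ be the box containing $x$. We use only the balanced shapes
$$\mathcal C=\{\mathbf u:u_i\le2u_{i'}+1\text{ for all }i,i'\}.$$
This set is closed under the coordinatewise minimum $\wedge$. The key step is deterministic.

**LEMMA 6.3.** *Let $\mathcal S\subset\mathcal C$ consist of $S\ge1$ shapes with $|\mathbf s|=l$. Let $E,\Omega\subset J$ be Borel sets with $R_{\mathbf s}(x)\subset\Omega$ for all $x\in E$ and $\mathbf s\in\mathcal S$. For $\lambda>0$ put $\lambda_{\mathbf w}=\lambda(1+S2^{(|\mathbf w|-l)/2})$. Every finite measure $\pi$ on $J$ satisfies*
$$\pi(E)\le C_d\lambda|\Omega|+\frac1S\sum_{\mathbf s\in\mathcal S}\ \sum_{\mathbf w\in\mathcal C,\,\mathbf w\le\mathbf s}\pi\big\{x:\pi(R_{\mathbf w}(x))>\lambda_{\mathbf w}2^{-|\mathbf w|}\big\}.$$

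*Proof.* Let $\pi_{\mathbf s}$ be the restriction of $\pi$ to the points of $E$ that lie in none of the sets of the inner sum. Put $F_{\mathbf s}(t)=2^l\pi_{\mathbf s}(R_{\mathbf s}(t))$ and $F=S^{-1}\sum_{\mathbf s}F_{\mathbf s}$. Then $F$ vanishes outside $\Omega$, and $\int F_{\mathbf s}=\pi_{\mathbf s}(J)$. It suffices to show that $\int F\le C_d\lambda|\Omega|$.

Let $\mathbf w=\mathbf s\wedge\mathbf s'$. The boxes $R_{\mathbf s}(x)$ and $R_{\mathbf s'}(y)$ meet exactly when $y\in R_{\mathbf w}(x)$, and their intersection then has volume $2^{|\mathbf w|-2l}$. Hence
$$\int F_{\mathbf s}F_{\mathbf s'}=\int2^{|\mathbf w|}\pi_{\mathbf s'}(R_{\mathbf w}(x))\,\pi_{\mathbf s}(dx)\le\lambda_{\mathbf w}\,\pi_{\mathbf s}(J).$$
Since $l-|\mathbf w|=\|\mathbf s-\mathbf s'\|_1/2$, we have $\sum_{\mathbf s'}\lambda_{\mathbf s\wedge\mathbf s'}\le C_d\lambda S$. Therefore $\int F^2\le C_d\lambda\int F$. The inequality $(\int F)^2\le|\Omega|\int F^2$ finishes the proof. $\square$

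Put $\beta_l=1$ if $d\ge3$, and $\beta_l=\log^b(l+3)$ if $d=2$. By assumption,
$$\Sigma_q=\sum_{k\ge q}\big(\beta_{2k}2^k\alpha(2^k)+2^{-k}\big)$$
is finite and tends to $0$ as $q\to\infty$.

For $\mathbf u\in\mathcal C$ and $1\le l\le|\mathbf u|$, let $\mathcal S_l=\{\mathbf s\in\mathcal C:\mathbf s\le\mathbf u,\ |\mathbf s|=l\}$, with cardinality $S_l$. Lemma 7.3 gives
$$\sup_{\mathbf u\in\mathcal C}\sum_{l=1}^{|\mathbf u|}\frac1{\beta_lS_l}<\infty.\tag{6.11}$$
This is where the assumption on the dimension is used. Define
$$v(R)=\mu(R)+\sum_{r\ge1}\mathbb E\big[\mathbb 1_R(X_0)(\nu_r(R)-\Lambda|R|)_+\big],\qquad\mathcal V_{\mathbf u}=\max_{\mathbf w\in\mathcal C,\,\mathbf w\le\mathbf u}\ \sum_{R\in\mathcal D_{\mathbf w}}v(R).\tag{6.12}$$
These quantities are finite by (3.1). Define also
$$\mathcal H_{\mathbf u}(q)=\sum_{k\ge q}2^k\,\mathbb E\sum_{R\in\mathcal D_{\mathbf u},\ R\ 2^k\text{-heavy}}\hat\mu_k(R)\,\nu_{2^k}(R).$$

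*Step 1: a self-bounding inequality.* We claim that, for $\lambda\ge4\Lambda$,
$$\mathcal H_{\mathbf u}(q)\le C\lambda\Sigma_q+C\mathcal V_{\mathbf u}/\lambda,\tag{6.13}$$
with $C$ independent of $\mathbf u$, $q$ and $\lambda$.

Each $2^k$-heavy $R\in\mathcal D_{\mathbf u}$ satisfies $\Lambda2^{-l}\le\nu_{2^k}(R)<\Lambda2^{1-l}$ for exactly one $l\in[1,|\mathbf u|]$. Let $E_{k,l}$ be the union of the boxes with a given $l$. The classes $l>2k$ contribute at most $\Lambda\sum_{k\ge q}2^{-k}$ to $\mathcal H_{\mathbf u}(q)$. The others contribute at most
$$2\Lambda\sum_{k\ge q}\sum_{l\le2k}2^{k-l}\,\mathbb E\hat\mu_k(E_{k,l}).$$

For $x\in E_{k,l}$ and $\mathbf s\in\mathcal S_l$, the box $R_{\mathbf s}(x)$ contains $R_{\mathbf u}(x)$ and has volume $2^{-l}$, so it is $2^k$-heavy. We may therefore apply Lemma 6.3 with $\pi=\hat\mu_k|_J$, $\Omega=\Omega_{2^k,l}$, and $\lambda\beta_l$ in place of $\lambda$. By Lemma 6.2, the first terms contribute at most $C\lambda\Sigma_q$.

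In the second terms the thresholds $\lambda_{\mathbf w}$ do not depend on $k$, so Lemma 7.2 bounds the sum over $k$. Their contribution is at most
$$C\sum_l\frac1{S_l}\sum_{\mathbf s\in\mathcal S_l}\sum_{\mathbf w\le\mathbf s}\frac{2^{|\mathbf w|-l}\,\mathcal V_{\mathbf u}}{\lambda\beta_lS_l\,2^{(|\mathbf w|-l)/2}}\le\frac{C\mathcal V_{\mathbf u}}\lambda\sum_l\frac1{\beta_lS_l}.$$
With (6.11), this proves (6.13).

By (6.1), $\sum_{R\in\mathcal D_{\mathbf w}}v(R)\le1+\mathcal H_{\mathbf w}(0)$. Hence $\mathcal V_{\mathbf u}\le1+C\lambda\Sigma_0+C\mathcal V_{\mathbf u}/\lambda$. Taking $\lambda$ large shows that $\sup_{\mathbf u\in\mathcal C}\mathcal V_{\mathbf u}<\infty$.

*Step 2: conclusion.* Let $\mathbf u=(j,\dots,j)$, and choose a box $A_B\subset B\times\mathbb R$ for each $B\in\mathcal D_{\mathbf u}$. By (6.6),
$$\hat\mu_k(B)|\mathcal E_{2^k}\mathbb 1_{A_B}|\le\hat\mu_k(B)\nu_{2^k}(B)\mathbb 1_{\{B\ 2^k\text{-heavy}\}}+\lambda|B||\mathcal E_{2^k}\mathbb 1_{A_B}|+\Lambda|B|\hat\mu_k(B)\mathbb 1_{\{\hat\mu_k(B)>\lambda|B|\}}.$$
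Apply (6.1), and bound the three terms by (6.13), (3.1) and Lemma 7.2 respectively. Use (6.10) for the lags $r<2^q$. We obtain
$$\sum_{B\in\mathcal D_{\mathbf u}}|B|\,\Gamma(B)\le\sum_{r<2^q}\Big(\mathbb P(\|X_r-X_0\|_\infty\le2^{-j})+M^22^{-jd}\Big)+C\lambda\Sigma_q+\frac C\lambda .$$
Let $j\to\infty$, then $q\to\infty$, then $\lambda\to\infty$. By (A.2), the left side tends to $0$. Thus $\Gamma(B_n(\cdot))\to0$ locally in $L^1$.

Every subsequence therefore has a further subsequence along which $\Gamma(B_n(x))\to0$ almost everywhere. Since $V_0$ is bounded, $\Xi_T=0$ for large $T$. By Lemma 6.1 and dominated convergence, $\int_D\delta_nf\to0$ along that subsequence, and hence along the whole sequence. $\square$

### Proof of Theorem 4.3

*Step 1: a cluster model.* Identify $[0,1)^d$ with the torus $\mathbb T^d$. The parameters are:

- finite intervals of positive integers $\mathcal I_1<\mathcal I_2<\cdots$;
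- numbers $\rho_\ell\in[0,1]$ and $\eta_\ell>0$;
- for each $s\in\bigcup_\ell\mathcal I_\ell$, a Borel set $\mathcal T_s\subset\mathbb T^d$ and a probability $\varrho_s$ on $\mathbb T^d$.

With $\kappa(s)=|\mathcal T_s|\,\varrho_s(\{0\})$, we require
$$\sum_\ell\rho_\ell\sum_{s\in\mathcal I_\ell}|\mathcal T_s|\le\frac12,\qquad\sum_\ell\rho_\ell\Big(\sum_{s\in\mathcal I_\ell}\kappa(s)\Big)^2=\infty.\tag{6.14}$$

All the following random variables are independent. The *cluster* $c=(\ell,t)$, of type $\ell$ and birth time $t\in\mathbb Z$, is present with probability $\rho_\ell$. It has a symmetric sign $\omega_c$ and a uniform centre $U_c$. Each time $i$ carries a symmetric sign $Y_i$, uniform points $\xi_i,\xi_i'\in[0,1)^d$, and variables $\zeta_{i,s}$ of law $\varrho_s$.

A present cluster $(\ell,t)$ *covers* time $i$ if its age $s=i-t$ lies in $\mathcal I_\ell$ and $\xi_i\in U_c+\mathcal T_s$. The youngest covering cluster, if there is one, *owns* $i$, and we then set
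$$X_i'=U_c+\zeta_{i,s}+\eta_\ell\xi_i'.$$
Put $X_i=X_i'$ if $i$ has an owner $c$ and $Y_i=\omega_c$. Otherwise put $X_i=\xi_i$.

The process is stationary. Translating all the $\xi_i$ and $U_c$ by one vector shows that $X_0$ is uniform and independent of $Y_0$. Given the $\sigma$-field $\mathcal G$ of the clusters, the pairs $W_i$ are independent and the $X_i$ have densities. So (A.2) holds.

*Step 2: (6.14) implies (4.2) for suitable, arbitrarily small $\eta_\ell$.* Group the types into consecutive finite batches, so that batch $k$ contributes at least $k$ to the second sum in (6.14). Let $\bar s$ be the largest age in batch $k$. Take $x\in[1/k,1-1/k]^d$, and take $n\ge2\bar s$ so large that $K=K_{\tau_n}(x,\cdot)$ is supported in $(0,1)^d$.

If $c$ owns $i$, then
$$Y_iK(X_i)=Y_iK(\xi_i)+\tfrac12(Y_i+\omega_c)\big(K(X_i')-K(\xi_i)\big).$$
Ownership does not depend on the signs. Consequently
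$$S:=\sum_{i=1}^nY_iK(X_i)=S'+\sum_c\omega_cD_c,\qquad D_c=\frac12\sum_{i\text{ owned by }c}\big(K(X_i')-K(\xi_i)\big).$$
Here $c$ runs over the clusters of batch $k$ born in $[0,n-\bar s]$, and their signs are independent of $(S',(D_c))$. Conditionally on $(S',(D_c))$ we have $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P(S^2\ge y/4)\ge\tfrac3{16}\,\mathbb P\Big(\sum_cD_c^2\ge y\Big),\qquad y>0.\tag{6.15}$$

Let $\varpi_s$ be the probability, given $\xi_i$, that no cluster of age less than $s$ covers $i$. It does not depend on $\xi_i$, and $\varpi_s\ge1/2$ by (6.14). With $\eta_\ell=0$ we would have
$$\mathbb E(D_c\mid c\text{ present},U_c=u)=\int K(u+z)\,\varsigma_\ell(dz),\qquad\varsigma_\ell=\frac12\sum_{s\in\mathcal I_\ell}\varpi_s\big(|\mathcal T_s|\varrho_s-\mathrm{Leb}|_{\mathcal T_s}\big).$$
The inner product of this function of $u$ with $K$ is at least
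$$\|K\|_2^2\Big(\varsigma_\ell(\{0\})-|\varsigma_\ell|\big(0<\operatorname{dist}(z,0)\le C2^{-\tau_n}\big)\Big).$$
The subtracted term tends to $0$ as $n\to\infty$, while $\varsigma_\ell(\{0\})\ge\frac14\sum_{\mathcal I_\ell}\kappa$ and $\|K\|_2^2\ge c\epsilon$.

For fixed $n$, translation of $K$ is continuous in $L^2$, uniformly in $x$. So we may choose $n=n_k$ large, and then the $\eta_\ell$ of the batch small, to ensure for all $x$ as above that
$$\mathbb ED_{(\ell,t)}^2\ge c\,\epsilon\,\rho_\ell\Big(\sum_{s\in\mathcal I_\ell}\kappa(s)\Big)^2,$$
with $c$ depending only on $\phi$.

The variables $\Upsilon_t=\sum_{\ell\in\text{batch}}D_{(\ell,t)}^2$ are stationary and $\bar s$-dependent. They are bounded by a constant $C_k$ that depends neither on $n$ nor on the $\eta_\ell$, and $\mathbb E\Upsilon_0\ge ck\epsilon$. Hence
$$\operatorname{Var}\Big(\sum_t\Upsilon_t\Big)\Big/\Big(\mathbb E\sum_t\Upsilon_t\Big)^2\le C_k'/(n\epsilon).$$
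If $n_k$ was taken large enough, Chebyshev's inequality and (6.15) give
$$\mathbb P(S^2\ge c'k\,n\epsilon)\ge3/32.\tag{6.16}$$

It remains to check the denominator. Let $X_i^{[\ell]}$ be built from the types at most $\ell$. This sequence is finitely dependent with uniform marginals, so its density estimator $\hat f_n^{[\ell]}(x)$ tends to $1$ in $L^2$. We have $X_0=X_0^{[\ell]}$ unless the owner of time $0$ has type greater than $\ell$. The probability $p_\ell$ of that event tends to $0$, and both points are uniform conditionally on it, by translation invariance. Thus $\mathbb E|\hat f_n(x)-\hat f_n^{[\ell]}(x)|\le Cp_\ell$, and $\hat f_n(x)\to1$ in probability. Since $m_\tau=0$, (6.16) gives (4.2).

*Step 3: the dependence coefficients.* Build $W_i^*=(X_i^*,Y_i)$ after deleting the *old* clusters, those born at times $t\le0$. For an orthant $A$ put
$$\theta_i(A)=\mathbb P(W_i\in A\mid\mathcal G)-\mathbb P(W_0\in A),\qquad\theta_i^*(A)=\mathbb P(W_i^*\in A\mid\mathcal G)-\mathbb P(W_0\in A).$$
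Both have modulus at most $1/2$, because $\xi_i$ is moved with conditional probability at most $1/2$.

For $G$ as in (3.2), $\mathbb E(G\mid\mathcal G\vee\mathcal F_0)$ is a product of $N$ factors $\theta_{i_k}$. The corresponding product of starred factors is independent of $\mathcal F_0$. Telescoping their difference and using $N2^{1-N}\le1$, we get
$$\tilde\alpha(r)\le2\sup_{i\ge r}\sup_A\mathbb E|\theta_i(A)-\theta_i^*(A)|.\tag{6.17}$$
Note that $W_i=W_i^*$ unless the owner of $i$ is old. In that case its age is at least $i$, and $X_i^*=\xi_i$.

In cases 1 and 2 put $a_0(r)=\frac14\min(a(r),1/r)$ and $c_k=a_0(2^{k+1})-a_0(2^{k+2})$. By Cauchy condensation, the relevant series still diverges with $a_0$ in place of $a$.

*Case 1.* Let $\gamma(s)=(2^{-k}c_k)^{1/2}$ for $2^k\le s<2^{k+1}$. Then $\sum_{s\ge r}\gamma(s)^2\le a_0(r)$, and
$$\infty=\sum_k2^{k/2}a_0(2^{k+1})^{1/2}\le\sum_k2^{k/2}\sum_{l\ge k}c_l^{1/2}\le4\sum_s\gamma(s).$$
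Choose $\mathcal I_\ell$ so that $\gamma\le8^{-\ell}$ on $\mathcal I_\ell$ and $1\le\sum_{\mathcal I_\ell}\gamma\le2$. For $s\in\mathcal I_\ell$ take
$$\rho_\ell=64^{-\ell},\qquad \mathcal T_s=[0,8^\ell\gamma(s)),\qquad \varrho_s=\text{the unit mass at }0.$$
Then $\kappa=8^\ell\gamma$ on $\mathcal I_\ell$, and (6.14) holds. Take $\eta_\ell$ smaller than every positive $\kappa(s)$, $s\in\mathcal I_\ell$.

Suppose that exactly one of $X_i,X_i^*$ lies in $[0,t]$. Then the arc $U_c+\mathcal T_s$ of an old cluster contains $\xi_i$ and one of the points $0,t$. For a given age $s\in\mathcal I_\ell$, this has probability at most $2\rho_\ell\kappa(s)^2=2\gamma(s)^2$. By (6.17), $\tilde\alpha(r)\le4a_0(r)\le a(r)$.

*Case 2.* Take $\mathcal I_\ell=[2^\ell,2^{\ell+1})$, $\rho_\ell=2^{-\ell}c_\ell$ and $\mathcal T_s=\mathbb T^d$, and let $\varrho_s$ be the unit mass at $0$. The first sum in (6.14) equals $a_0(4)$. The second is
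$$\sum_\ell2^\ell c_\ell\ge\frac12\sum_\ell2^\ell a_0(2^{\ell+1})=\infty.$$
A time $i\ge r$ has an old owner with probability at most $\sum_{2^{\ell+1}>r}c_\ell\le a_0(r)$. So $\tilde\alpha\le a$.

*Case 3.* Take $\mathcal I_\ell=[N_\ell,N_\ell^2)$, with integers satisfying $N_{\ell+1}\ge N_\ell^2$ and $\log\log N_\ell\ge2^\ell$. For $s\in\mathcal I_\ell$ let $\mathcal T_s=\mathbb T^2$ and
$$\kappa(s)=\frac{N_\ell}{s\log(es/N_\ell)},\qquad h_\ell=\frac1{N_\ell}\sum_{s\in\mathcal I_\ell}\kappa(s)\ge\log\log N_\ell,\qquad\rho_\ell=(N_\ell h_\ell)^{-2}.$$
Let $\varrho_s$ have distribution function $\max(\kappa(s),t_1t_2)$ on $[0,1]^2$. This is a convex nondecreasing function of $t_1t_2$, so its rectangular increments are nonnegative. It has an atom of mass $\kappa(s)$ at $0$. The first sum in (6.14) is at most $\sum_\ell4^{-\ell}$, and each term of the second equals $1$.

The distribution function of $\varrho_s-\mathrm{Leb}$ is $(\kappa(s)-t_1t_2)_+$. Let $R$ be a rectangle and $U$ a uniform point of $\mathbb T^2$. Then $(\varrho_s-\mathrm{Leb})(R-U)$ is a signed sum of at most nine values of this function, at points whose coordinates are independent and either uniform or equal to $1$. Hence
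$$\mathbb E|(\varrho_s-\mathrm{Leb})(R-U)|\le9\kappa(s)^2\log(e/\kappa(s)).$$
Here the owner of $i$ is $\mathcal G$-measurable. If it is old, then $\theta_i^*(A)=0$, and $|\theta_i(A)|$ is at most the average over $\xi_i'$ of $|(\varrho_s-\mathrm{Leb})(R-U_c-\eta_\ell\xi_i')|$, where $R$ is the spatial part of $A$. So (6.17) gives
$$\tilde\alpha(r)\le18\sum_\ell\rho_\ell\sum_{s\in\mathcal I_\ell,\,s\ge r}\kappa(s)^2\log(e/\kappa(s)).$$
On $\mathcal I_\ell$ we have $s\kappa(s)^2\log(e/\kappa(s))\le2N_\ell\kappa(s)$ and $\log\log s\le2h_\ell$. For $0\le b<1$ it follows that
$$\sum_{r\ge3}\tilde\alpha(r)(\log\log r)^b\le C\sum_\ell h_\ell^{b-1}<\infty.\qquad\square$$

### Proof of Proposition 4.1

For $0<y\le1$ we have $\sum_r\min(y,r^{-a}/y)\le Cy^{1-2/a}$. By (3.1) and (6.10), it follows that $\Gamma(B_n(x))\le C\epsilon^{1-2/a}\to0$.

Let $h=\mathbb 1_R\otimes\chi_t$ with $R\subset B_n(x)$ and $t\ge1$, and let $y=\min(\epsilon,t^{-p})$. Then $\mathbb Eh(W_0)^2\le C\epsilon t^{-p}$ and
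$$|\operatorname{Cov}(h(W_0),h(W_r))|\le C\min(\epsilon y,\alpha(r))\le C\epsilon\min(y,r^{-a}/y).$$
Hence $\|h\|_*\le C\epsilon^{1/2}t^{-p(1-2/a)/2}$, and $p(1-2/a)/2>1$. Integrate over $t>T$, and use $\mathbb E[\mathbb 1_{B_n(x)}(X_0)\psi_T(V_0)^2]\le C\epsilon T^{2-p}$. This gives (6.2), and Lemma 6.1 applies. $\square$

### Proof of Corollary 4.2

By (2.2), the series $\sum_j2^{js'}|P_{j+1}f-P_jf|$ belongs to $L^p$, so it is finite almost everywhere. Hence $P_jf(x)-f(x)=o(2^{-js'})$ almost everywhere, and the same holds for $g$. Therefore $m_\tau(x)-m(x)=o(s_n(x))$ for almost every $x\in D$. Combine this with both conclusions of Lemma 6.1, passing to subsequences in the setting of Theorem 4.2. $\square$

## 7. Appendix

The first lemma is a form of McLeish's mixingale inequality [16].

**LEMMA 7.1.** *If $h(W_0)\in L^2$, then $\|h\|_*\le\|h(W_0)\|_2+\sum_{k\ge0}2^{k/2}\|\mathcal E_{2^k}h\|_2$.*

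*Proof.* Assume that the right side is finite, and let $\Pi_i=\mathbb E(\cdot\mid\mathcal F_i)-\mathbb E(\cdot\mid\mathcal F_{i-1})$. Then $\bar h(W_i)=\sum_{r\ge0}\Pi_{i-r}h(W_i)$ in $L^2$. For fixed $r$ the terms are orthogonal in $i$, so $\|h\|_*\le\sum_{r\ge0}\|\Pi_0h(W_r)\|_2$. Apply the Cauchy–Schwarz inequality on each block $2^k\le r<2^{k+1}$, using $\sum_{r\ge2^k}\|\Pi_0h(W_r)\|_2^2=\|\mathcal E_{2^k}h\|_2^2$. $\square$

The second lemma adapts Kingman's second moment argument for queues [13] to dependent arrivals.

**LEMMA 7.2.** *For a box $R$ of positive volume, $v(R)$ as in (6.12), and $t\ge4\Lambda|R|$,*
$$\sum_{k\ge0}2^k\,\mathbb E\big[\hat\mu_k(R)\mathbb 1\{\hat\mu_k(R)>t\}\big]\le32\,v(R)/t .$$

*Proof.* Let $c=t/2$ and $I_i=\mathbb 1_R(X_i)$. Define $L_0=0$, $L_i'=(L_i-c)_+$ and $L_i=L_{i-1}'+I_i$. Then
$$L_i^2-L_{i-1}^2\le2L_{i-1}'(I_i-c)+I_i .$$
We can write $L_{i-1}'=\sum_{l=1}^{i-1}p_{l,i}$, where
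$$p_{l,i}=(L_l-c(i-l))_+-(L_{l-1}-c(i-l+1))_+ .$$
Each $p_{l,i}$ is $\mathcal F_l$-measurable and lies in $[0,I_l]$. Since $c/2\ge\Lambda|R|$, conditioning on $\mathcal F_l$ gives $\mathbb E[L_{i-1}'(I_i-c/2)]\le v(R)-\mu(R)$. Thus
$$\mathbb E(L_i^2-L_{i-1}^2)\le2v(R)-c\,\mathbb EL_{i-1}'.$$
Summing over $i\le N$, we get $N^{-1}\sum_{i\le N}\mathbb EL_{i-1}'\le2v(R)/c$.

Moreover $L_{i-1}'\ge(I_{i-q}+\dots+I_{i-1}-cq)_+$ for $1\le q<i$. By stationarity and monotone convergence,
$$\mathbb E\sup_k2^k(\hat\mu_k(R)-c)_+\le2v(R)/c .$$
The sum $\sum_k2^k\mathbb 1\{\hat\mu_k(R)>2c\}$ is at most $2/c$ times this supremum. Hence $\sum_k2^k\mathbb P(\hat\mu_k(R)>t)\le16v(R)/t^2$ for every $t\ge4\Lambda|R|$. Integrating this tail bound gives the lemma. $\square$

**LEMMA 7.3.** *For $\mathbf u\in\mathcal C$ and $1\le l\le|\mathbf u|$, we have $S_l\ge c_d(1+h)^{d-1}$, where $h=\min(l,|\mathbf u|-l)$.*

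*Proof.* Lowering a largest coordinate by one keeps a nonzero shape in $\mathcal C$, so $S_l\ge1$. We may therefore assume that $h$ is large. Then every $u_i\ge1$, and so $u_i\ge|\mathbf u|/(3d)$. The point
$$\mathbf y=\frac{l-h/6}{|\mathbf u|}\,\mathbf u+\frac h{6d}(1,\dots,1)$$
has coordinate sum $l$. Each of $y_i$, $u_i-y_i$ and $2y_{i'}+1-y_i$ is at least $h/(6d)$. So $\mathcal S_l$ contains every integer vector with coordinate sum $l$ within sup-distance $h/(18d)$ of $\mathbf y$. There are at least $c_dh^{d-1}$ such vectors. $\square$
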